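# Label Trees for Mixture Models: The Trade-off Between Depth and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A label tree predicts one of $K$ classes by passing a point through linear classifiers, with one leaf per class. Such trees are a standard way to speed up multiclass prediction, but how much accuracy the best tree must give up has been unknown, even for spherical Gaussian classes. We study this question for mixtures with subgaussian noise of unit scale and means at pairwise distance at least $\Delta$. Without a depth limit, the separation needed for small error is $\Theta(\sqrt{\log K})$, the same order as for the Bayes classifier. The best dimension-free bound we can derive from earlier work is $\tilde O(\sqrt K)$. At depth $D$, the separation needed is $\Theta(\sqrt{(K/D)\log D})$ whenever $256\log K\le D\le K/\log^5K$. At logarithmic depth in dimension $48\log K\le d\le K^{1-\Omega(1)}$, it is $\Theta(\sqrt d\log K)$. Our starting point is the way Fleissner, Zarvandi and Ghoshdastidar choose cuts for explainable clustering of mixtures.

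## 1 Introduction

A flat linear classifier evaluates $K$ inner products to choose among $K$ classes. When $K$ is large, it is often replaced by a binary tree with a linear classifier at each internal node and a class at each leaf. This model is called a label tree (Bengio et al., 2010), and its probabilistic version is the hierarchical softmax (Morin and Bengio, 2005). It stores fewer than $K$ vectors, and its prediction time is proportional to its depth.

What is lost in accuracy? Daniely et al. (2012) prove that label trees are strictly less expressive than flat classifiers. They also prove that a balanced tree with *randomly* placed labels has error close to $1/2$ or larger when $d\ll K$, and they point out that this does not cover learned placements. The positive results of Choromanska and Langford (2015) and Daumé et al. (2017) assume that a good split exists at every node, and they allow a label to occupy many leaves. This leaves open when an accurate label tree exists and how deep it must be.

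We approach the problem through an idea from explainable clustering. Fleissner et al. (2026) measure a mixture by a ratio of separation to noise. They bound the damage done by a cut by a sum of translates of the noise tail, one for each mean, and then show that this sum must be small somewhere. Their subject is the clustering cost of axis-aligned trees. We show that the same viewpoint leads to sharp answers for label trees.

**Contributions.** We determine, up to constant factors, the separation that guarantees a label tree of error at most $\varepsilon$, for every fixed $\varepsilon\in(0,1/2)$.

| Depth | Dimension | Separation |
|---|---|---|
| unrestricted | unrestricted | $\Theta(\sqrt{\log K})$ |
| $256\log K\le D\le K/\log^5K$ | unrestricted | $\Theta(\sqrt{(K/D)\log D})$ |
| $A\log K$, fixed $A\ge16$ | $48\log K\le d\le K^{1-\Omega(1)}$ | $\Theta(\sqrt d\log K)$ |

Thus one leaf per class costs only a constant factor in separation, whereas small depth costs a polynomial factor. For $K/\log^5K<D<K-1$, our bounds differ by a factor $O(\sqrt{\log K})$.

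**Related Work.** The closest upper bound we know comes from the analysis of random projection trees by Dasgupta and Sinha (2013). Applied to the means, it gives a label tree of logarithmic depth once $\Delta\gtrsim\sqrt{\min(d,K)}\log K\log\log K$. Brubaker and Vempala (2008) split Gaussian mixtures recursively at large gaps. They solve the harder task of learning from unlabeled data, under a separation condition polynomial in $K$. Gamlath et al. (2021) propose hyperplane cuts and clusterability assumptions as two directions for explainable clustering. Our setting combines the two, with misclassification as the objective.

The quantity $\sqrt{K/D}$ also governs the search for one nonzero coordinate by $D$ adaptive measurements (Arias-Castro et al., 2013; Malloy and Nowak, 2012). In that model each measurement has fresh noise and the number of leaves is unrestricted.

Our upper bounds borrow region growing from Leighton and Rao (1999), truncated exponential thresholds from Bartal (1996), and the enclosure of caps in smaller balls from Andoni and Razenshteyn (2015). The use of VC theory to bound approximation error is due to Daniely et al. (2012).

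## 2 Problem Setup and Definitions

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants, unless a dependence is indicated.

### 2.1 Data Model

Let $\nu=\frac1K\sum_{k=1}^K\nu^{(k)}$ be a mixture on $\mathbb R^d$ with $K\ge2$. A sample of class $k$ is $x=\mu^{(k)}+z$, where the law of $z$ may depend on $k$. The mixture, or its set of means, is *$\Delta$-separated* if $\|\mu^{(k)}-\mu^{(l)}\|\ge\Delta$ for all $k\ne l$.

**Assumption 1 (Subgaussian tails).** In every class, $\mathbb E e^{\langle w,z\rangle}\le e^{\|w\|^2/2}$ for all $w\in\mathbb R^d$.

If the mixing weights are unequal but at most $\alpha/K$, our upper bounds on the error grow by at most a factor $\alpha$.

### 2.2 Problem Statement

A *label tree* $T$ is a binary tree whose leaves carry distinct labels from $[K]$. Each internal node holds a *cut* $(u,\theta)$ with $\|u\|=1$ and tests whether $\langle u,x\rangle>\theta$. The error of the tree is
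$$\operatorname{err}(T,\nu)=\frac1K\sum_{k=1}^K\Pr_{x\sim\nu^{(k)}}(T(x)\ne k).$$
A label may be missing from the tree, in which case its class is always misclassified. Our constructions may create unlabeled leaves. Removing such a leaf together with its parent's cut increases neither error nor depth.

### 2.3 Critical Separation

**Definition 2 (Critical separation).** Let $\Delta^*_\varepsilon(K,D)$ be the infimum of those $\Delta$ for which every $\Delta$-separated mixture satisfying Assumption 1, in any dimension, has a label tree of depth at most $D$ and error at most $\varepsilon$. Write $\Delta^*_\varepsilon(K,D,d)$ for the same quantity in dimension $d$.

Every label tree has depth below $K$, so $D=K$ means that depth is unrestricted.

**Definition 3 (Sparse cuts).** For a finite set $S$ of means, the *potential* of a cut is
$$\Phi_S(u,\theta)=\sum_{y\in S}\exp\big(-\tfrac12(\langle u,y\rangle-\theta)^2\big).$$
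Its *size* is the number of points of $S$ on its smaller side. A cut of size $n\ge1$ is *$\lambda$-sparse* if $\Phi_S(u,\theta)\le\lambda n$.

By Assumption 1, each summand bounds the probability that the cut separates a sample from its mean. Suppose we split the means recursively into singletons, possibly dropping some on the way. If $S(t)$ is the set of retained means at node $t$, a union bound gives
$$K\cdot\operatorname{err}(T,\nu)\le\#\{\text{dropped means}\}+\sum_t\Phi_{S(t)}(u_t,\theta_t).\tag{1}$$
We call the right-hand side the *loss*, also for partially built trees.

## 3 Proposed Algorithms

Our shallow trees consist of sparse cuts. The following two lemmas, proved in Appendix A, supply them.

**Lemma 4 (Choice of threshold).** Fix a unit vector $u$ and reals $a<b$. Put
$$n(\theta)=\#\{y\in S:\langle u,y\rangle>\theta\},\qquad M=\sum_{y\in S}e^{-(a-\langle u,y\rangle)_+^2/2}.$$
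Suppose $n(b)\ge1$ and $\lambda:=\log(1+M/n(b))/(b-a)\le1$. Then some $\theta\in[a,b]$ satisfies $\Phi_S(u,\theta)\le9\lambda\,n(\theta)$.

For a centered Gaussian vector $g$, define the seminorm $\|v\|_g=(\mathbb E\langle g,v\rangle^2)^{1/2}$.

**Lemma 5 (Choice of direction).** Let $\mathbb E\|g\|^2=1$, $\emptyset\ne Y\subseteq S$ and $\beta,s>0$. Suppose at least $\beta|Y|^2$ ordered pairs $(y,y')\in Y^2$ satisfy $\|y-y'\|_g\ge s$, and that
$$\lambda:=\frac{216}{s}\log\Big(1+\frac{8|S|}{\beta|Y|}\Big)\le1.$$
Then $S$ has a $\lambda$-sparse cut of size at least $\beta|Y|/8$.

In particular, let $S$ be $\Delta$-separated and $|Y|\ge2$. Take $g$ isotropic on the span of $Y-Y$ and $\beta=1/2$. We obtain a cut of size at least $|Y|/16$ and sparsity
$$\frac{216\sqrt{\min(d,|Y|)}}{\Delta}\log\Big(1+\frac{16|S|}{|Y|}\Big),\tag{2}$$
provided this number is at most $1$.

To meet a depth budget $D$, we split off about $K/D$ means at a time by sparse cuts, and we lower this batch size geometrically as the sets shrink. Formula (2) alone loses a factor $\sqrt{\log D}$. Appendix C removes it by choosing the directions more carefully.

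Without a depth budget we use Algorithm 1. It first carves the means into groups of radius slightly below $\Delta^2$, and then peels each group from the outside.

> **Algorithm 1: Carve and Peel**
>
> **Input:** $\Delta$-separated means with $\Lambda=\Delta^2/\log K\ge2$.
>
> 1. Set $R_0=\Delta^2/\sqrt{128\log\Lambda}$. Enclose the means in a ball of radius $R_0(2/\sqrt3)^J$ for an integer $J\ge0$. At each node, take the center of the current ball as the origin.
> 2. **Carve** if the current radius $R$ exceeds $R_0$. List the current means $v_1,v_2,\dots$ of norm greater than $\sqrt3R/2$, and set $u_j=v_j/\|v_j\|$. Draw independent $\theta_j\in[R/2,3R/4]$ with density proportional to $e^{\lambda\theta}$, where $\lambda=8\log K/R$. Send $x$ to the branch of the first $j$ with $\langle u_j,x\rangle>\theta_j$, or to a final branch if there is none. Recurse with radius $\sqrt3R/2$, using center $Ru_j/2$ in branch $j$ and center $0$ in the final branch.
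> 3. **Peel** if the current radius is $R_0$. Order the current means by nonincreasing norm. For each mean $v$ except the last, output its label if $\langle v,x\rangle>\|v\|^2-\Delta^2/8$, and otherwise continue. If all tests fail, output the last label.
> 4. Remove unlabeled leaves.

**Remark 6 (Connection to MMDT).** The MMDT algorithm of Fleissner et al. (2026) minimizes a subexponential version of $\Phi_S$ over axis-aligned cuts. They bound the minimum by a minimax theorem for sums of translates, which reduces to equally spaced means. Along the line through two means, that argument needs $\Delta$ of order $K$. Lemma 4 instead compares the sum with the number of means split off, which controls error and depth together.

## 4 Theoretical Analysis of Label Trees

In both upper bounds, $\nu$ is any $\Delta$-separated mixture satisfying Assumption 1.

**Theorem 7 (Upper bound at unrestricted depth).** If $\Lambda=\Delta^2/\log K\ge2$, Algorithm 1 returns a label tree with
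$$\mathbb E\operatorname{err}(T,\nu)\le C\sqrt{\log\Lambda}/\Lambda.$$
The same bound holds for every class separately, and hence for arbitrary mixing weights.

Appendix B contains the proof. The bound depends on neither the dimension nor the diameter of the set of means.

**Theorem 8 (Upper bounds at depth $D$).**

(a) If $256\log K\le D\le K/\log^5K$, some label tree of depth at most $D$ satisfies
$$\operatorname{err}(T,\nu)\le C\Big(\frac{K\log D}{D\Delta^2}\Big)^{1/4}.$$

(b) If $512\log K\le D\le K$, some label tree of depth at most $D$ satisfies $\operatorname{err}(T,\nu)\le C\sqrt{K/D}\,(\log D)/\Delta$.

We prove this in Appendix C. The next result, proved in Appendix D, shows that orthogonal means give a matching lower bound for part (a).

**Theorem 9 (Lower bound at depth $D$).** Fix $\varepsilon\in(0,1/2)$. Let $K$ be large in terms of $\varepsilon$, and let $2\le D\le K$. Consider $\nu^{(k)}=\mathcal N(\Delta e_k/\sqrt2,I_K)$. If a label tree of depth at most $D$ has error at most $\varepsilon$, then $\Delta^2\ge c_\varepsilon(K/D)\log D$.

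**Corollary 10 (Depth and separation).** Fix $\varepsilon\in(0,1/2)$. As $K\to\infty$,
$$\Delta^*_\varepsilon(K,D)=\Theta\Big(\sqrt{(K/D)\log D}\Big)$$
uniformly over $256\log K\le D\le K/\log^5K$, and also for $D=K$.

**Remark 11 (Comparison to flat classifiers).** The nearest-mean rule has error at most $Ke^{-\Delta^2/8}$. For orthogonal Gaussian means it is the Bayes rule, and it needs separation of order $\sqrt{\log K}$. Deep label trees match this order. On the same means, a tree of depth $\Theta(\log K)$ needs separation of order at least $\sqrt{K\log\log K/\log K}$.

## 5 Extension to Low Dimensions

The instance in Theorem 9 has $d=K$, while applications often have $d\ll K$. This is also the regime in which Daniely et al. (2012) rule out random label placements. We determine the critical separation there for the best tree of logarithmic depth.

**Theorem 12 (Logarithmic depth in dimension $d$).**

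(a) Every $\Delta$-separated mixture in $\mathbb R^d$ satisfying Assumption 1 has a label tree of depth at most $16\log K$ and error at most $C\sqrt d\,(\log K)/\Delta$.

(b) Fix $A\ge1$ and $\gamma\in(0,1)$. There is $c=c(A,\gamma)>0$ such that the following holds for large $K$. If $48\log K\le d\le K^{1-\gamma}$ and $\Delta\ge\sqrt d$, there is a $\Delta$-separated mixture of identity-covariance Gaussians in $\mathbb R^d$ on which every label tree of depth at most $A\log K$ satisfies
$$1-\operatorname{err}(T,\nu)\le\exp\Big(-\frac{c\sqrt d\log K}{\Delta}\Big)+K^{-c}.$$

Hence $\Delta^*_\varepsilon(K,A\log K,d)=\Theta(\sqrt d\log K)$ in this range of $d$, for fixed $A\ge16$ and $\varepsilon\in(0,1)$.

See Appendix E for the proof. Part (a) only removes a factor $\log\log K$ from the bound implied by Dasgupta and Sinha (2013). The main content is part (b).

**Remark 13 (Hierarchical softmax).** A logistic routing node acts as a cut with an independent random threshold. The expected probability that a hierarchical softmax assigns to the true label is therefore an average of accuracies of label trees. Take $\Delta=\sqrt d$ in Theorem 12(b). By Jensen's inequality, every hierarchical softmax with affine logits and depth at most $A\log K$ has cross-entropy $\Omega(\log K)$. On the same mixture, the true posterior is a flat softmax with error at most $K^{-5}$, so its cross-entropy is $o(1)$ by Fano's inequality.

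## 6 Discussion and Conclusion

For light-tailed mixtures, the main limitation of a label tree is its depth. A deep tree works at the same order of separation as the Bayes classifier. A tree of logarithmic depth can misclassify almost every point of a mixture that a flat classifier handles almost perfectly.

Some questions remain. For $K/\log^5K<D<K-1$, Theorems 8(b) and 9 leave a factor $O(\sqrt{\log K})$, and we expect the lower bound to be correct. We have not optimized the dependence on $\varepsilon$. Finally, our results concern approximation with known means and fixed features. They do not address online training or learned representations.

# Supplementary Material

## A Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* For $y\in S$, let $t_y=\langle u,y\rangle$, let $\bar t_y$ be the nearest point of $[a,b]$, and let $\omega_y=e^{-(a-t_y)_+^2/2}\le1$. For $\theta\in[a,b]$ we have $(t_y-\theta)^2\ge(a-t_y)_+^2+(\bar t_y-\theta)^2$. Since $\lambda\le1$, a Gaussian integral gives
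$$\int_a^b\Phi_S(u,\theta)e^{\lambda\theta}d\theta\le\sqrt{2\pi e}\sum_y\omega_ye^{\lambda\bar t_y}\le\sqrt{2\pi e}\,(W+Me^{\lambda a}),$$
where
$$W=\sum_y(e^{\lambda\bar t_y}-e^{\lambda a})=\lambda\int_a^bn(\theta)e^{\lambda\theta}d\theta.$$
By the choice of $\lambda$, we have $W\ge n(b)e^{\lambda a}(e^{\lambda(b-a)}-1)=Me^{\lambda a}$. As $2\sqrt{2\pi e}<9$, the function $\Phi_S(u,\theta)-9\lambda n(\theta)$ has negative integral against $e^{\lambda\theta}$. It is therefore negative somewhere. ∎

*Proof of Lemma 5.* For each of the given pairs, $|\langle g,y-y'\rangle|\ge s/4$ with probability at least $0.8$. Also $\|g\|\le2$ with probability at least $3/4$. Hence some unit vector $u=g/\|g\|$ places at least $\beta|Y|^2/2$ ordered pairs at projected distance at least $s/8$.

Let $k=\lceil\beta|Y|/8\rceil$. At most $4(k-1)|Y|<\beta|Y|^2/2$ ordered pairs involve one of the $k-1$ lowest or $k-1$ highest projections of $Y$. So there is an interval of length $s/8$ with at least $k$ projections at or beyond each end.

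Let $a$ be its midpoint. After reflecting if necessary, $n(a)\le|S|/2$. Apply Lemma 4 with $b=a+s/24$, using $n(b)\ge k$ and $M\le|S|$. The resulting cut has size $n(\theta)\ge k$ and the stated sparsity. ∎

## B Proof of Theorem 7

We may assume $\Lambda\ge64$. If $\|y\|\le R$ and $\langle u_j,y\rangle\ge R/2$, then $\|y-Ru_j/2\|^2\le3R^2/4$. A mean of norm greater than $\sqrt3R/2$ is captured by its own cut at the latest. So the means in every branch lie in the ball that the algorithm assigns to it.

Fix a mean $y$ and a sample $x=y+z$, with $z$ independent of the tree.

**Claim 1.** In a carving step of radius $R$ applied to a set containing $y$, the probability that $x$ and $y$ are sent to different branches is at most $6\lambda=48\log K/R$.

*Proof of Claim 1.* Assume $\lambda\le1$, since otherwise there is nothing to prove. Let $F$ be the distribution function of $\theta_j$, and put $\kappa=1/(K^2-1)$. Since $e^{-\lambda R/4}=K^{-2}$, we have $F'=\lambda(F+\kappa)$ on $(R/2,3R/4)$, and $F$ is constant on either side. Thus $\log(F+\kappa)$ is $\lambda$-Lipschitz, and
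$$|F(t+h)-F(t)|\le(F(t)+\kappa)(e^{\lambda|h|}-1).$$
Convexity and Assumption 1 give
$$\mathbb E\big(e^{\lambda|\langle u_j,z\rangle|}-1\big)\le\lambda\,\mathbb E\big(e^{|\langle u_j,z\rangle|}-1\big)\le3\lambda.$$
So cut $j$ separates $x$ from $y$ with probability at most $3\lambda(F_j+\kappa)$, where $F_j=F(\langle u_j,y\rangle)$.

Let $\pi_j$ be the probability that $y$ reaches cut $j$. That event is independent of $(z,\theta_j)$. Moreover $\sum_j\pi_jF_j\le1$, because $y$ is captured at most once. The probability in the claim is therefore at most $3\lambda(1+K\kappa)\le6\lambda$. □

The radii form a geometric sequence, so all carving steps together contribute at most $C\log K/R_0\le C\sqrt{\log\Lambda}/\Lambda$.

In the peeling step, $\|y\|\le R_0$. Consider the event that
$$|\langle y,z\rangle|<\Delta^2/8\quad\text{and}\quad\langle v-y,z\rangle\le\|v-y\|^2/4\ \text{ for every other mean }v.$$
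It fails with probability at most
$$2e^{-\Delta^4/(128R_0^2)}+Ke^{-\Delta^2/32}\le2/\Lambda+2^{-\Lambda/64}.$$
Suppose it holds. If $v$ precedes $y$, then $\|v\|\ge\|y\|$, so $\langle v,y\rangle\le\|v\|^2-\|v-y\|^2/2$. Consequently
$$\langle v,x\rangle=\langle v,y\rangle+\langle v-y,z\rangle+\langle y,z\rangle\le\|v\|^2-\Delta^2/4+\Delta^2/8.$$
Thus $x$ fails every earlier test. Since $\langle y,x\rangle>\|y\|^2-\Delta^2/8$, it receives the label of $y$. Adding the failure probabilities proves the theorem. ∎

## C Proof of Theorem 8

**Claim 2.** There is an absolute constant $\eta_0\in(0,1)$ with the following property. Let $S$ be a $\Delta$-separated set of $N$ means, let $m$ be an integer with $2\le m\le N$, and put $L=\log(1+N/m)$. Suppose $0<\eta\le\eta_0$ and $\Delta\ge\sqrt{mL}/\eta$. Suppose also that $\eta\le1/L$ or $m\ge L^3$. Then there is a partial tree of depth at most $32N/m$ and loss at most $C\sqrt\eta\,N$ whose leaves each hold at most $3N/4$ retained means.

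*Proof of Claim 2.* We maintain an active set $S'$, initially $S$. While $|S'|>3N/4$, we find a $C\sqrt\eta$-sparse cut of $S'$ of size at least $m/32$. Its smaller side becomes a leaf and its larger side stays active. At most once, we also drop up to $\sqrt\eta N$ means. The smaller sides are disjoint, so the bounds on depth and loss follow. It remains to find the cuts. We take $\eta_0$ small enough that all sparsities below are at most $1$.

If $\eta\le1/L$, apply (2) to $S'$ with any $Y$ of size $\min(m,|S'|)\ge\max(2,3m/4)$. The cut has size at least $m/32$ and sparsity at most
$$C\sqrt m\,L/\Delta\le C\eta\sqrt L\le C\sqrt\eta.\tag{3}$$

From now on $L>1/\eta$ and $m\ge L^3$. In particular, $L$ exceeds any required constant, and $N=m(e^L-1)$. Decrease $\Delta$ so that $\Delta=\sqrt{mL}/\eta$, and set
$$h=\Delta/\sqrt m=\sqrt L/\eta,\qquad s=\eta^{-3/4},\qquad\delta=\sqrt\eta/L.$$

*Step 1: large cuts.* Arrange $S'$ in $P=\lfloor|S'|/2\rfloor$ disjoint pairs, and let $u_i$ be the unit vector along the difference of pair $i$. Put $g=P^{-1/2}\sum_ig_iu_i$ with independent standard Gaussians $g_i$.

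Suppose at least $\sqrt\eta|S'|^2$ ordered pairs of active means are at $\|\cdot\|_g$-distance at least $s$. Lemma 5 with $Y=S'$ gives a cut of size at least $\sqrt\eta|S'|/8\ge m$. Its sparsity is $216\eta^{3/4}\log(1+8/\sqrt\eta)\le C\sqrt\eta$. Make this cut and repeat Step 1 with a new pairing.

Otherwise, some $y_0\in S'$ has fewer than $\sqrt\eta N$ active means at distance at least $s$ from it. Drop those means and move the origin to $y_0$. We keep this pairing and origin for the rest of the proof of the claim, and do not return to Step 1. Every active $y$ now satisfies
$$\sum_i\langle u_i,y\rangle^2\le s^2N/2.\tag{4}$$

*Step 2: usable pairs.* At any later time with $|S'|>3N/4$, at least $N/4-1/2\ge N/5$ pairs have both members active. By (4), at most $N/10$ indices violate
$$\sum_{y\in S'}\langle u_i,y\rangle^2\le5s^2N.\tag{5}$$
Let $I$ index the fully active pairs that satisfy (5). Then $|I|\ge N/10$, and (4) gives
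$$\frac1{|I|}\sum_{i\in I}\langle u_i,y\rangle^2\le5s^2\quad\text{for all }y\in S'.\tag{6}$$
Each pair $i\in I$ has a member $y_i$ with $|\langle u_i,y_i\rangle|\ge\Delta/2$. These members are distinct.

Call $y\in S'$ a *neighbor* of $i$ if $|\langle u_i,y\rangle|>\delta\Delta$. Put $r=\lfloor m/L^3\rfloor\ge1$. One of the next two steps supplies a cut.

*Step 3: some $J\subseteq I$ with $|J|\le r$ has at least $m$ distinct neighbors.* Now take $g=|J|^{-1/2}\sum_{i\in J}g_iu_i$. Each of these neighbors satisfies
$$\|y\|_g\ge\delta\Delta/\sqrt r\ge L/\sqrt\eta\ge10s.$$
By (5), at most $N/5$ active means have $\|y\|_g>5s$. Form $Y$ from $m$ of the neighbors and $m$ active means with $\|y\|_g\le5s$. At least half of the ordered pairs in $Y$ are at distance at least $L/(2\sqrt\eta)$. Lemma 5 gives a cut of size at least $m/8$ and sparsity at most $432\sqrt\eta\log(1+8N/m)/L\le C\sqrt\eta$.

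*Step 4: no such $J$ exists.* Then any $m$ indices in $I$ have at most $m\lceil m/r\rceil\le m(2L^3+1)$ neighbors in total. Draw $i_1,\dots,i_m$ uniformly from $I$ and signs $\sigma_1,\dots,\sigma_m$ uniformly, all independently. Put
$$w=m^{-1/2}\sum_{j=1}^m\sigma_ju_{i_j}.$$
We use three estimates.

First, $\mathbb E\|w\|^2=1$, so $\Pr(\|w\|>5)\le1/25$.

Second, let $Z$ count the $j$ for which $i_j$ is drawn only once and $|\langle w,y_{i_j}\rangle|\ge h/2$. The first condition has probability at least $1-m/|I|\ge1/2$. Given everything except $\sigma_j$, at least one choice of $\sigma_j$ satisfies the second. Hence $\mathbb EZ\ge m/4$. Since $Z\le m$, we get $\Pr(Z\ge m/8)\ge1/8$.

Third, for $y\in S'$ define
$$X_y=m^{-1/2}\sum_j\sigma_j\langle u_{i_j},y\rangle\,\mathbf 1\{y\text{ is not a neighbor of }i_j\}.$$
This is a sum of independent centered terms bounded by $\delta h$, with total variance at most $5s^2$ by (6). Since $s^2=\delta h^2=\eta^{-3/2}$, Bernstein's inequality yields
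$$\Pr(|X_y|>h/8)\le2\exp\Big(-\frac{h^2/128}{5s^2+\delta h^2/24}\Big)\le2e^{-L/(646\sqrt\eta)}\le e^{-L}.$$
As $Ne^{-L}\le m$, the probability that more than $25m$ means have $|X_y|>h/8$ is at most $1/25$. Note that $X_y=\langle w,y\rangle$ unless $y$ is a neighbor of a drawn index.

Since $1/8>2/25$, there is a vector $w$ such that, after possibly changing its sign:

- $0<\|w\|\le5$;
- at least $m/16$ active means have $\langle w,y\rangle\ge h/2$;
- at most $m(2L^3+26)$ active means have $\langle w,y\rangle>h/8$.

Let $u=w/\|w\|$ and $H=h/\|w\|\ge h/5$. Apply Lemma 4 to $S'$ on $[a,b]=[H/4,H/3]$. We have $n(b)\ge m/16$ and
$$n(a)\le M\le m(2L^3+26)+Ne^{-H^2/128}\le3mL^3\le|S'|/2.$$
The cut therefore has size $n(\theta)\ge m/16$ and sparsity at most $C(\log L)/h\le C\eta$. □

*Part (a).* The range of $D$ forces $K$ to be large. Put
$$m_0=512K/D,\qquad L_0=\log(1+D)\le\log K,\qquad\eta_*=\sqrt{m_0L_0}/\Delta.$$
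We may assume $\eta_*\le\eta_0/2$, since otherwise the bound is trivial.

Apply Claim 2 recursively, in rounds $j=0,1,\dots$. A set with $N\ge2$ means in round $j$ has $N\le(3/4)^jK$, so there are at most $4\log K$ rounds. For such a set choose
$$m=\min\big\{N,\ 2+\lfloor m_0\sqrt{N/K}\rfloor\big\},\qquad\eta=\sqrt{mL_0}/\Delta.$$
Then
$$\frac Nm\le\max\Big\{1,\frac D{512}(3/4)^{j/2}\Big\},\qquad\eta^2\le\eta_*^2\Big(\frac2{m_0}+(3/4)^{j/2}\Big).$$
Thus $L\le L_0$ and $\eta\le\eta_0$. If $m<L^3$, then $\eta^2\le m/m_0\le L^{-2}$, because $m_0\ge\log^5K\ge L^5$. So the claim applies.

The total depth is at most $32(4\log K+8D/512)\le D$. The sets within a round are disjoint, so (1) gives
$$\operatorname{err}(T,\nu)\le C\sqrt{\eta_*}\Big(m_0^{-1/4}\log K+\sum_{j\ge0}(3/4)^{j/8}\Big)\le C\sqrt{\eta_*}.$$

*Part (b).* We may assume that $\sqrt{K/D}\,(\log D)/\Delta$ is below a small constant. Run the same recursion with $D/2$ in place of $D$, but use only the cuts from (2). Their sparsity is at most $C\sqrt mL/\Delta$, as in (3). Stop when a set has at most $D/2$ means.

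Until then $m_0\sqrt{N/K}\ge1$, so $m\le3m_0(3/4)^{j/2}$. The total loss is therefore at most $CK\sqrt{m_0}L_0/\Delta$. Finish each remaining set with a tree from Theorem 7. This adds at most $D/2$ to the depth and $C\sqrt{\log D}/\Delta$ to the error. ∎

## D Proof of Theorem 9

Let $g$ be a standard Gaussian vector. We use three standard facts. The function $y\mapsto\Pr(y+g\in P)$ is log-concave for convex $P$ (Prékopa's theorem). The mean and median of a $1$-Lipschitz function of $g$ differ by at most $1$. Finally, $M$ vectors at pairwise distance at least $r$ satisfy $\mathbb E\max_j\langle v_j,g\rangle\ge cr\sqrt{\log M}$ (Sudakov's inequality; see Vershynin, 2018).

Put $a=\Delta/\sqrt2$ and $\varepsilon'=\varepsilon/2+1/4$. Define $t_0>0$ by $\Pr(\mathcal N(0,1)>t_0)=\varepsilon'$. Call a class *good* if its error is at most $\varepsilon'$. By Markov's inequality there are $G\ge(1-\varepsilon/\varepsilon')K\ge2$ good classes. Since $\varepsilon'<1/2$, the mean of a good class lies in every halfspace on the path to its leaf.

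Starting at the root, move to the child with more good labels until at most $G/2$ remain. At least $G/4$ then remain. Orient the $J\le D$ cuts on this path so that, up to a null set, its final cell is
$$P=\{x:\langle u_j,x\rangle\le\theta_j\text{ for all }j\le J\}.$$
Let $\bar\mu$ be the average of the remaining good means. By orthogonality, $\|\bar\mu\|\le2a/\sqrt G$. If $\|\bar\mu\|>t_0/2$, then $a^2\ge c_\varepsilon K$ and we are done. Assume otherwise.

Each remaining good mean $y$ has $\Pr(y+g\in P)\ge1-\varepsilon'$. By log-concavity, the same holds for $\bar\mu$. In particular, $t_j:=\theta_j-\langle u_j,\bar\mu\rangle\ge t_0$ for every $j$.

Put $v_j=u_j/t_j$. The function $\max_j\langle v_j,g\rangle$ is $(1/t_0)$-Lipschitz and has median at most $1$, so its mean is at most $1+1/t_0$. Take $r=C_\varepsilon/\sqrt{\log D}$ with $C_\varepsilon$ large. By Sudakov's inequality, a maximal $r$-separated subset $V$ of the $v_j$ has at most $\sqrt D$ elements. Write $v_j=v_j'+v_j''$ with $v_j'\in V$ and $\|v_j''\|\le r$.

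At least $G/2$ good labels leave the path. If label $k$ leaves at cut $j$, then $\langle u_j,ae_k\rangle\ge\theta_j$, and so
$$a\langle v_j,e_k\rangle\ge1+\langle v_j,\bar\mu\rangle\ge1/2.$$
Hence coordinate $k$ of $v_j'$ or of $v_j''$ is at least $1/(4a)$. Any vector $v$ has at most $16a^2\|v\|^2$ such coordinates. Counting over $V$ and over the $v_j''$ gives
$$\frac G2\le16a^2\Big(\frac{\sqrt D}{t_0^2}+Dr^2\Big)\le\frac{C'_\varepsilon a^2D}{\log D}.$$
Rearranging proves the theorem. ∎

## E Proof of Theorem 12

*Part (a).* We may assume that $\sqrt d/\Delta$ is below a small constant. At each node apply (2) with $Y=S$. Each child receives at most $15/16$ of the means, so the depth is at most $16\log K$. Each level contributes at most $CK\sqrt d/\Delta$ to (1).

*Part (b).* Put $s=\Delta/\sqrt d\ge1$. We first study a continuous model. Draw $\mu\sim\mathcal N(0,s^2I_d)$ and set $x=\mu+z$ and $x'=\mu+z'$, with independent standard Gaussian vectors $z,z'$. We show that a shallow tree with small cells rarely keeps $x$ and $x'$ together.

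We use two published facts.

- If $\mathcal N(m,\tau^2I)$ is conditioned on a convex set of positive measure, every $1$-Lipschitz function has variance at most $\tau^2$ (Brascamp and Lieb, 1976).
- A log-concave density with mean zero and identity covariance is at most $1$ in dimension one. In dimension two, it is at least an absolute constant on the disc of radius $1/9$ about the origin (Lovász and Vempala, 2007, Section 5).

**Claim 3.** Condition on $x,x'\in P$, where $P$ is convex and has positive measure. Suppose that, for each side of a cut $(u,\theta)$, both points lie on that side with probability at least $q>0$. Then the cut separates them with probability at least $c_1q^5/s$, where $c_1\in(0,1]$ is absolute.

*Proof of Claim 3.* The conditional law of $(x,x')$ is log-concave and exchangeable. Given $x$, the point $x'$ has law $\mathcal N(\rho x,\tau^2I)$ conditioned on $P$, where $\rho=s^2/(s^2+1)$ and $\tau^2=(s^2+1)(1-\rho^2)$.

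We first bound the correlation of the two points by a standard contraction argument (compare Ollivier, 2009). Let $Qf(x)=\mathbb E[f(x')\mid x]$. Differentiating gives
$$\nabla Qf(x)=\rho\tau^{-2}\operatorname{Cov}(f(x'),x'\mid x).$$
By Cauchy–Schwarz and the first fact, $\operatorname{Lip}(Qf)\le\rho\operatorname{Lip}(f)$.

Take $f(x)=\langle u,x\rangle-\mathbb E\langle u,x\rangle$. Then $Q^nf$ is centered and $\rho^n$-Lipschitz, so $\|Q^nf\|_{L^2}=O(\rho^n)$. By exchangeability $Q$ is self-adjoint, so $\|Q^nf\|_{L^2}^2\le\|Q^{n-1}f\|_{L^2}\|Q^{n+1}f\|_{L^2}$. Unless $Qf=0$, the ratios of successive norms are therefore nondecreasing. In either case $\|Qf\|_{L^2}\le\rho\|f\|_{L^2}$. Hence $\langle u,x\rangle$ and $\langle u,x'\rangle$ have correlation at most $\rho$.

Put $B=\langle u,x+x'\rangle/2$ and $E=\langle u,x-x'\rangle/2$. Then
$$\frac{\operatorname{Var}E}{\operatorname{Var}B}\ge\frac{1-\rho}{1+\rho}\ge\frac1{4s^2}.$$
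Standardize $B$ and $E$ to get $(b,e)$, and let $\theta'$ be the corresponding image of $\theta$. The density $\varphi$ of $(b,e)$ is log-concave and even in $e$, with mean zero and identity covariance. The cut separates the points whenever $|B-\theta|<|E|$, and hence whenever
$$|b-\theta'|<|e|/(2s).\tag{7}$$

After reflecting $b$, assume $\theta'\ge0$. We have $\Pr(b\ge\theta')\ge q$. The density of $b$ is at most $1$, so $\Pr(b\ge\theta'+q/2)\ge q/2$. With $R=\sqrt{8/q}$, Markov's inequality gives $\Pr(\|(b,e)\|>R)\le q/4$. So there is a point $(b_1,e_1)$ with $\theta'+q/2\le b_1\le R$ and $\varphi(b_1,e_1)\ge q/(4\pi R^2)$. By evenness and log-concavity, $\varphi(b_1,0)\ge cq^2$.

By the second fact, $\varphi\ge cq^2$ on the convex hull of $(b_1,0)$ and the disc of radius $1/9$. This hull contains the disc centered at $(\theta',0)$ of radius $(b_1-\theta')/(9b_1)\ge cq^{3/2}$. The double cone (7) covers at least a fraction $c/s$ of that disc, so it has probability at least $c_1q^5/s$. □

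*Trees in the continuous model.* Fix a tree $T$ of depth at most $A\log K$. Call a node *light* if $x$ reaches it with probability at most $K^{-\gamma/2}$. Truncate $T$ at the first light node on each path. The truncated tree has at most $M=AK^{\gamma/2}\log K$ internal nodes. At most $K^{\gamma/2}$ of its leaves are not light, and these are leaves of $T$. Let $\mathcal E_T$ be the event that $x$ and $x'$ reach the same light leaf of the truncated tree.

**Claim 4.** Put $\beta=\gamma/(4A)$ and $\kappa=c_1(\beta/2)^{10}/(4s)$. Then $\Pr(\mathcal E_T)\le K^{-\kappa\gamma/4}$.

*Proof of Claim 4.* Let $\pi(t)$ be the probability that both points reach node $t$. Consider an internal node with $\pi(t)>0$. Write the values at its children as $r\pi(t)$ and $q\pi(t)$ with $r\ge q$, and put $p=1-r-q$. The cell of $t$ is convex, so $p\ge c_1q^5/s$ by Claim 3.

The weighted AM–GM inequality gives $r^{1-\kappa}\le r+\kappa(p+q)$ and $q^{1-\kappa}\le(1-2\kappa)q+2\kappa\sqrt q$. Therefore
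$$r^{1-\kappa}+q^{1-\kappa}\le1-p/2+2\kappa\sqrt q\le1+\kappa\beta.$$
The last step is immediate if $\sqrt q\le\beta/2$, and otherwise follows from $p\ge4\kappa$.

By induction on the depth, the sum of $\pi(t)^{1-\kappa}$ over the leaves of the truncated tree is at most $(1+\kappa\beta)^{A\log K}\le K^{\kappa\gamma/4}$. Each light leaf has $\pi(t)^\kappa\le K^{-\kappa\gamma/2}$, and the claim follows. □

*Passing to $K$ classes.* Draw $\mu^{(1)},\dots,\mu^{(K)}$ independently from $\mathcal N(0,s^2I_d)$. Each squared pairwise distance has law $2s^2\chi_d^2$, and $\Pr(\chi_d^2<d/2)\le e^{-d/16}\le K^{-3}$. So the means are $\Delta$-separated with probability at least $3/4$.

Halfspaces induce at most $(2K+1)^{d+1}$ patterns on $2K$ points. A truncated tree has at most $C^M$ choices of shape and of the set of light leaves. The number $\Pi$ of patterns that the events $\mathcal E_T$ induce on $K$ pairs of points therefore satisfies $\log\Pi\le CdM\log K$. The Vapnik–Chervonenkis inequality bounds the expected largest deviation between empirical and true probabilities by $C\sqrt{\log(2\Pi)/K}$.

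Apply this to one pair $(x,x')$ drawn for each mean, and put $F_T(y)=\Pr(\mathcal E_T\mid\mu=y)$. Jensen's inequality gives
$$\mathbb E\sup_T\Big|\frac1K\sum_kF_T(\mu^{(k)})-\Pr(\mathcal E_T)\Big|\le C\sqrt A\,K^{-\gamma/4}\log K=:\xi.$$
By Markov's inequality, we can fix $\Delta$-separated means for which the supremum is at most $2\xi$.

Let $a_k$ be the accuracy of $T$ on class $k$. If the leaf labeled $k$ lies at or below a light leaf of the truncated tree, then $a_k^2\le F_T(\mu^{(k)})$. If the label is missing, then $a_k=0$. At most $K^{\gamma/2}$ labels remain. By Cauchy–Schwarz and Claim 4,
$$1-\operatorname{err}(T,\nu)=\frac1K\sum_ka_k\le K^{\gamma/2-1}+K^{-\kappa\gamma/8}+\sqrt{2\xi}.$$
Since $\kappa$ equals $\sqrt d/\Delta$ times a constant depending only on $A$ and $\gamma$, this is the stated bound for large $K$. ∎
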